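# Chained Second Moments: Efficient Private Kernel Embeddings with Square-Root Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm that releases the Gaussian kernel mean embedding of $n$ arbitrary points of $\mathbb R^d$. The error is measured in the norm of the reproducing kernel Hilbert space, so one release is accurate for every query in its unit ball. The algorithm measures a chain of small second-moment matrices, each on features selected by the previous one. It reaches error $\alpha$ with
$$n=\tilde O\Big(\frac1\varepsilon\Big(\frac{\sqrt d}{\alpha^2}+\min\Big\{\frac1{\alpha^4},\frac{\sqrt d}{\alpha^3}\Big\}\Big)\Big)$$
records. We show that this is optimal up to logarithmic factors for $\alpha\ge d^{-1/4}$, even among inefficient algorithms, and within a factor $\tilde O(1/\alpha)$ of optimal otherwise. To our knowledge, no earlier algorithm had both running time and sample size polynomial in $d$ and $1/\alpha$. The main ingredient is a private low-dimensional feature map with an operator-norm guarantee. It also yields private covariance operators and kernel machines, and the mean embedding bound extends to Laplace, Matérn and rational quadratic kernels.

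## 1 Introduction

Private mean estimation asks for the average of $n$ vectors while hiding the contribution of each one. For vectors in the unit ball of $\mathbb R^d$, adding Gaussian noise gives error $\alpha$ with $\tilde O(\sqrt d/(\alpha\varepsilon))$ records, and the factor $\sqrt d$ is necessary [6].

Kernel methods pose the same problem in infinite dimension. Let $k(x,y)=e^{-\|x-y\|^2/2}$, let $\mathcal H$ be its reproducing kernel Hilbert space, and write $k_x=k(x,\cdot)$. The *kernel mean embedding* of a dataset is
$$\mu=\frac1n\sum_i k_{x_i}.$$
An estimate with $\|\hat\mu-\mu\|_{\mathcal H}\le\alpha$ gives the empirical mean of every $f\in\mathcal H$ to within $\alpha\|f\|_{\mathcal H}$, including functions chosen after the release. Balog, Tolstikhin and Schölkopf [2] proposed this guarantee as a goal for private database release and constructed consistent estimators. Their work leaves open whether it can be met with time and sample size polynomial in $d$ and $1/\alpha$. We show that it can.

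**Efficient methods.** Perturbed random features give private kernel classifiers [7] and private kernel density estimates [24]. They control risk or pointwise error, but give no guarantee over the unit ball of $\mathcal H$. Adding a Gaussian process with covariance proportional to $k$ [13] produces a function that almost surely lies outside $\mathcal H$. Jain and Thakurta [15] rely on interaction or on public unlabeled data.

Other methods project onto the span of finitely many landmarks. With data-independent landmarks this is consistent [2], but the landmarks have to cover the domain. With landmarks chosen by private clustering [16], the error depends on how well the data can be quantized.

**Methods that rely on global optimization.** The second algorithm of [2] fits weighted points to a noisy random-feature sketch, and [14] fits a generative model to such a sketch. Both steps are nonconvex, and the consistency result in [2] assumes a solver for its fitting problem. The projection mechanism [20] applies to general query families, but it requires optimization over the data domain.

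**Computational barriers for moment tensors.** On the unit sphere, $k(x,y)=e^{-1}\sum_j\langle x,y\rangle^j/j!$. Releasing $\mu$ therefore includes releasing every moment tensor in Frobenius norm. Efficient convex relaxations of the projection mechanism use about $d^{j/4}/\alpha^2$ records at order $j$ [8, 10]. Cohen-Addad et al. [8] relate this cost to the conjectured hardness of computing injective norms of random tensors.

Boedihardjo, Strohmer and Vershynin [4] avoid the growing power of $d$ by first projecting onto a private principal subspace. Their output is a synthetic dataset, and its error at fixed order decays as $\sqrt{\log\log n/\log n}$.

**Spectral projections in other settings.** In tensor completion, Luo, Ma, Stephan and Zhu [18] avoid an analogous barrier by measuring the Gram matrix of an unfolding directly, through pairs of entries in a common column. They then project every mode onto its leading eigenspace. The first step of our chain uses this technique, with a record in the role of the column and with the private eigenspace estimator of [12].

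Compressing one tensor factor at a time is the basis of the tensor-train decomposition [22]. It has been used for implicit moment estimation [9, 17] and for agnostic tomography [1]. We claim no novelty for these components individually.

### 1.1 Our approach

**Why perturbing the embedding is expensive.** Even on the unit sphere, accuracy $\alpha$ involves moments up to order $j\approx\log(1/\alpha)/\log\log(1/\alpha)$. Noise added to all $d^j$ entries has to be removed afterwards, and this is the step that costs $d^{j/4}$. A single principal subspace replaces $d$ by about $1/\alpha^2$, which still leaves a superpolynomial bound.

**Perturbing second moments instead.** The curator holds the records and can choose what to measure. Suppose $w_{j-1}(u)$ is a compressed version of $u^{\otimes(j-1)}$. We measure the second moment of its tensor product with the compressed $u$, and keep the large eigenvalues. The noise then depends only on the compressed dimension. By the Schur product theorem, the errors of successive steps add rather than multiply.

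**Theorem 1 (informal).** *There is a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm that, for any $n$ points of $\mathbb R^d$, outputs $\hat\mu\in\mathcal H$ satisfying, with high probability,*
$$\|\hat\mu-\mu\|_{\mathcal H}^2=\tilde O\bigg(\frac{\sqrt d}{n\varepsilon}+\min\bigg\{\frac1{\sqrt{n\varepsilon}},\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{2/3}\bigg\}\bigg).$$
*Every private algorithm has squared error $\Omega(\min\{1,\sqrt d/(n\varepsilon)\})$ on some dataset.*

The two bounds match up to logarithmic factors when $n\varepsilon\le d$. For larger $n$, we do not know whether the second term can be removed in polynomial time. The output is a polynomial-size description of a function, not a synthetic dataset. Its values are computed from the release alone, to any inverse-polynomial accuracy, by Monte Carlo integration.

### 1.2 Technical overview

The data are unbounded, so no single Taylor expansion describes them. The proof has three parts.

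- **Private subspaces for tensor powers.** The chain approximates every weighted sum of the tensors $u_i^{\otimes j}$, with a loss polynomial in the order (Theorem 3).
- **Private localization.** We place every record that has many neighbors well inside a cell whose center is at polylogarithmic distance. The remaining records are nearly orthogonal in $\mathcal H$ and can be dropped (Theorem 4).
- **Orthogonal gluing.** The errors of different cells may point in the same direction, which would cost a factor equal to the number of cells. We lift $\mathcal H$ to a complex Gaussian space and cut each local estimate off at its cell. Within each of logarithmically many partitions, the errors then have disjoint supports (Theorem 5).

**Organization of the paper.** Section 2 fixes notation. Sections 3 and 4 present the chain and the localization. Section 5 combines them and states the lower bound, and Section 6 treats other radial kernels. The proofs are in the appendices.

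## 2 Preliminaries

**Privacy.** A dataset has at most $n$ records, where $n$ is public, and all averages are normalized by $n$. Two datasets are adjacent if one is obtained by deleting a record from the other. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(X)\in A]\le e^\varepsilon\Pr[\mathcal M(X')\in A]+\delta$$
for all adjacent $X,X'$ and all events $A$. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. We use basic composition, post-processing, the Laplace mechanism, and the following consequence of concentrated privacy.

**Lemma 2 ([5]).** *Suppose $q$ adaptively chosen vectors, each of Euclidean sensitivity at most $1$, are released with independent $N(0,\sigma^2)$ noise in every coordinate. If $\sigma\ge3\sqrt{q\log(1/\delta)}/\varepsilon$, the release is $(\varepsilon,\delta)$-DP.*

**Parameters.** Let $L=\lceil C\log(2nd/\delta)\rceil$ for a sufficiently large universal constant $C$. The notation $\tilde O$ hides a fixed power of $L$. Running times are in the real-arithmetic model. Define
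$$\Delta=\frac{\sqrt d}{\varepsilon}+\min\Big\{\sqrt{n/\varepsilon},\ (nd/\varepsilon^2)^{1/3}\Big\}.$$
Either $\Delta^2\ge n/\varepsilon$ or $\Delta^3\ge nd/\varepsilon^2$. In both cases,
$$1\le d\le(\varepsilon\Delta)^2,\qquad \frac n\Delta\min\Big\{d,\frac n\Delta\Big\}\le(\varepsilon\Delta)^2,\qquad \frac n\Delta\le(\varepsilon\Delta)^2.\tag{1}$$

**The Bargmann representation [3].** Let $\gamma$ be the measure with density $\pi^{-d}e^{-\|\zeta\|^2}$ on $\mathbb C^d$. View $\mathcal F=L^2(\gamma)$ as a real Hilbert space with inner product $\operatorname{Re}\int f\bar g\,d\gamma$. Pairings between vectors or tensors are bilinear. For $x\in\mathbb R^d$, put
$$\chi_x(\zeta)=\exp\big(\langle x,\zeta\rangle-\|x\|^2/2\big).$$
Gaussian integration gives $\int\chi_x\overline{\chi_y}\,d\gamma=k(x,y)$. It also shows that $|\chi_x|^2d\gamma$ is the law of $x+\zeta$ for $\zeta\sim\gamma$.

Hence $k_x\mapsto\chi_x$ extends to an isometry $W:\mathcal H\to\mathcal F$. Its adjoint is a contraction, and
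$$W^*\chi_x=k_x,\qquad (W^*f)(y)=\mathbb E_{\zeta\sim\gamma}\operatorname{Re}\frac{f(y+\zeta)}{\chi_y(y+\zeta)}.\tag{2}$$
The random variable in (2) has second moment at most $\|f\|_{\mathcal F}^2$.

## 3 Chained second moments

We first treat tensor powers of unit vectors. Fix a depth $K$ and set
$$\sigma=\frac{6\sqrt{(K+2)L}}{\varepsilon},\qquad \theta=C_0\,\sigma\varepsilon\sqrt L\,\Delta,$$
where $C_0\ge1$ is a universal constant specified in Appendix A. Note that $\theta\ge\Delta$.

Given vectors $v_i$ of norm at most one, the subroutine $\mathrm{Top}(v_i)$ forms $\sum_iv_iv_i^\top+N$. Here $N$ is symmetric, with independent $N(0,\sigma^2)$ entries on and above the diagonal. The subroutine returns a matrix whose columns are orthonormal eigenvectors for the eigenvalues at least $2\theta$, keeping at most the $\lfloor n/\theta\rfloor$ largest. This matrix may have no columns.

> **Algorithm 1: Chained second moments**
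>
> **Input:** unit vectors $u_1,\dots,u_p\in\mathbb R^d$ with $p\le n$.
>
> 1. Set $Q=\mathrm{Top}(u_i)$.
> 2. Apply $\mathrm{Top}$ to $p$ copies of the scalar $1$ to obtain $U_0$. Set $w_0(u)=U_0^\top1$.
> 3. For $j=1,\dots,K$, set
> $$U_j=\mathrm{Top}\big(w_{j-1}(u_i)\otimes Q^\top u_i\big),\qquad w_j(u)=U_j^\top\big(w_{j-1}(u)\otimes Q^\top u\big).$$
>
> **Output:** $Q,U_0,\dots,U_K$.

Define $V_0=U_0$ and $V_j=(V_{j-1}\otimes Q)U_j$. These matrices have orthonormal columns, and $w_j(u)=V_j^\top u^{\otimes j}$. They are never formed explicitly. The recursion evaluates $w_j$ at any real or complex vector in polynomial time.

**Theorem 3 (Private subspaces for tensor powers).** *Algorithm 1 is $(\varepsilon/2,e^{-L})$-DP and runs in time $\mathrm{poly}(n,d,K)$. With probability at least $1-4(K+2)e^{-L}$, every $V_j$ has at most $p/\theta$ columns, and for all $j\le K$ and $a\in\mathbb R^p$,*
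$$\Big\|(I-V_jV_j^\top)\sum_ia_iu_i^{\otimes j}\Big\|^2\le(6j+3)\,\theta\,\|a\|^2.$$

The proof is in Appendix A. Since the bound holds for all weights at once, the same subspaces can be used for different labels and bandwidths.

## 4 Private localization

The next procedure finds centers by hashing and noisy averaging, as in [21]. It then builds cells using exponential shifts, as in [19]. We apply the shifts to squared distances. This makes the cell boundaries hyperplanes, so Gaussian noise rarely moves a padded point out of its cell, whatever the dimension. Set
$$r=8L\sqrt{2L},\qquad\varepsilon_0=\frac{\varepsilon}{4L},\qquad t=\frac{18L\sqrt d}{\varepsilon_0},\qquad\Lambda=\frac{12r^2}{L}=1536L^2.$$

> **Algorithm 2: Private localization**
>
> 1. Start with $\mathcal C=\emptyset$, and repeat the following $L$ times independently.
>    - Draw a standard Gaussian matrix $G\in\mathbb R^{L\times d}$ and a uniform $v\in[0,1]^L$.
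>    - Bucket the records by the value of $\lfloor2Gx/r+v\rfloor\in\mathbb Z^L$.
>    - For each nonempty bucket $S$, if $|S|+\mathrm{Lap}(1/\varepsilon_0)\ge t$, add the point $\mathrm{mean}(S)+N\big(0,\frac{r^2}{9dL}I\big)$ to $\mathcal C$.
> 2. For each $\ell\in[L]$ and $c\in\mathcal C$, draw an independent exponential variable $\omega_{\ell,c}$ with mean $\Lambda$.
>
> **Output:** the unordered set $\mathcal C$ and the shifts $\omega_{\ell,c}$.

Define scores and cells by
$$P_{\ell,c}(y)=\|y-c\|^2-\omega_{\ell,c},\qquad\Omega_{\ell,c}=\{y:P_{\ell,c}(y)<P_{\ell,c'}(y)\text{ for all }c'\ne c\}.$$
For fixed $\ell$, the cells are disjoint. A point $x$ is *padded* at $(\ell,c)$ if $\|x-c\|\le4r$ and
$$P_{\ell,c'}(x)-P_{\ell,c}(x)\ge2\sqrt L\,\|c-c'\|\quad\text{for all }c'\ne c.$$
For each $\ell$, this holds for at most one $c$. We *assign* $x$ to the pair with the smallest $\ell$ at which it is padded, if there is one. The assignment depends only on $x$ and the output.

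**Theorem 4 (Localization).** *Algorithm 2 is $(\varepsilon/2,\delta/2)$-DP and outputs at most $nL$ centers. It has the following properties.*

1. *If $x$ is assigned to $g=(\ell,c)$ and $s\ge1$, then $\Pr_{\zeta\sim\gamma}[x+s^{-1}\operatorname{Re}\zeta\notin\Omega_g]\le n^{-2}$.*
2. *With probability at least $1-\delta/2$, every unassigned record $x$ satisfies $\sum_ik(x,x_i)\le4t+1$.*

The proof is in Appendix B.

## 5 Kernel embeddings with chained second moments

We now run the chain in each cell and glue the results. Put $\pi_j(\rho)=e^{-\rho^2/2}\rho^j/\sqrt{j!}$, so that $\sum_{j\ge0}\pi_j(\rho)^2=1$.

> **Algorithm 3: Private kernel features**
>
> 1. Run Algorithm 2. For a point $x$ assigned to $g=(\ell,c)$, write $x-c=\rho u$ with $\rho\ge0$ and $\|u\|=1$. Take $u=e_1$ if $\rho=0$.
> 2. For every $g\in[L]\times\mathcal C$, including pairs with no records, run Algorithm 1 with $K=128r^2$ on the directions of the records assigned to $g$. Denote the resulting maps by $w_{g,j}$.
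> 3. Let $\mathbb R^m$ be the direct sum of the target spaces of all the maps $w_{g,j}$. For $x$ assigned to $g$, let $\psi(x)\in\mathbb R^m$ have block $\pi_j(\rho)w_{g,j}(u)$ in position $(g,j)$, and zeros elsewhere. For unassigned $x$, let $\psi(x)=0$.
> 4. Let $E=W^*D$, where $D:\mathbb R^m\to\mathcal F$ is defined by
> $$(Db)(\zeta)=\sum_{g=(\ell,c)}\mathbf 1\{\operatorname{Re}\zeta\in\Omega_g\}\,\chi_c(\zeta)\sum_{j=0}^K\frac{\langle b_{g,j},w_{g,j}(\zeta-c)\rangle}{\sqrt{j!}}.$$
>
> **Output:** the centers, shifts and matrices that specify $\psi$ and $E$.

**Theorem 5 (Private kernel features).** *Algorithm 3 is $(\varepsilon,\delta)$-DP and runs in time $\mathrm{poly}(n,d,L)$. Its output satisfies $\|\psi(x)\|\le1$ for all $x$, and $\|E\|^2\le L$. With probability at least $1-\delta$, we have $m=\tilde O(n/\Delta)$ and*
$$\Big\|\sum_ia_i\big(k_{x_i}-E\psi(x_i)\big)\Big\|_{\mathcal H}^2\le\tilde O(\Delta)\,\|a\|^2\quad\text{for all }a.\tag{3}$$
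*Given the output, $\psi$ can be evaluated in polynomial time. For any $b$ and $y$, one can also sample in polynomial time a random variable with mean $(Eb)(y)$ and variance at most $L\|b\|^2$.*

The proof is in Appendix C. Once the features are public, the Gaussian mechanism in $\mathbb R^m$ completes several estimation tasks.

**Corollary 6.** *For each task below, there is an $(\varepsilon,\delta)$-DP algorithm that runs in time $\mathrm{poly}(n,d,L)$ and succeeds with probability at least $1-\delta$.*

1. ***Mean embedding.** Output $\hat\mu$ with $\|\hat\mu-\mu\|_{\mathcal H}^2=\tilde O(\Delta/n)$.*
2. ***Covariance operator.** For $\Sigma=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$, output $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}^2=\tilde O(\Delta/n)$.*
3. ***Kernel machines.** Let the records carry private labels $y_i$. Let $\varphi(\cdot,y)$ be convex and $1$-Lipschitz, with an efficiently computable $1$-Lipschitz derivative. For $1/(\varepsilon\Delta)\le\eta\le1$, let $f^\star$ minimize*
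$$\frac1n\sum_i\varphi(f(x_i),y_i)+\frac\eta2\|f\|_{\mathcal H}^2.$$
*Output $\hat f\in\mathcal H$ with $\|\hat f-f^\star\|_{\mathcal H}^2=\tilde O(\Delta/(n\eta^2))$.*

Part 1 is the upper bound of Theorem 1. Solving it for $n$ gives the sample size in the abstract. The next result gives the lower bound, with no restriction on running time.

**Theorem 7 (Lower bound).** *Let $d\ge400$ and $\delta\le\varepsilon/\sqrt d$. Suppose an $(\varepsilon,\delta)$-DP mechanism satisfies $\|\hat\mu-\mu\|_{\mathcal H}\le\alpha$ with probability at least $0.99$ on every dataset of $n$ records. Then*
$$\alpha^2\ge\frac1{1000}\min\Big\{1,\frac{\sqrt d}{40\,n\varepsilon}\Big\}.$$

Corollary 6 and Theorem 7 are proved in Appendices D and E.

## 6 Extension to other radial kernels

For a probability measure $\nu$ on $(0,\infty)$, let
$$k_\nu(x,y)=\int e^{-s^2\|x-y\|^2/2}\,d\nu(s).$$
We assume that $\nu$ can be sampled, and its interval masses computed, efficiently.

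**Theorem 8 (Scale mixtures).** *Suppose $\nu([1/R,R])\ge1-1/n$ for some $R\ge2$. Then part 1 of Corollary 6 holds for $k_\nu$, in the norm of its own reproducing kernel Hilbert space. The error and running time increase by a fixed power of $\log(2R)$.*

For Laplace and Matérn kernels, $s^{-2}$ has a gamma distribution. For rational quadratic kernels, $s^2$ does. With fixed kernel parameters, one can therefore take $R=\mathrm{poly}(n)$. The proof is in Appendix F.

## Appendix A. Proof of Theorem 3

**Privacy and running time.** Each vector passed to $\mathrm{Top}$ depends only on one record and on earlier outputs, and has norm at most one. Deleting a record changes the second-moment matrix by at most one in Frobenius norm. There are $K+2$ calls, so Lemma 2 gives $(\varepsilon/2,e^{-L})$-DP.

By the cap on the number of columns, every call works in a dimension
$$q\le\max\Big\{d,\ \frac n\theta\min\Big\{d,\frac n\theta\Big\}\Big\}.$$
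This gives the running time. Since $\theta\ge\Delta$, (1) also gives $q\le(\varepsilon\Delta)^2$.

**One call.** By [23, Corollary 4.4.8], a $q\times q$ noise matrix satisfies $\|N\|\le C_0\sigma\sqrt{Lq}$ with probability at least $1-4e^{-L}$, for a universal $C_0$. This is at most $\theta$. The bound holds conditionally on the earlier calls, so we may take a union bound and assume that $\|N\|\le\theta$ in every call.

Let $Z$ have columns $v_i$, and let $U=\mathrm{Top}(v_i)$. By Weyl's inequality, the number of eigenvalues of $ZZ^\top+N$ that are at least $2\theta$ is at most $\operatorname{tr}(ZZ^\top)/\theta\le p/\theta$. Thus the cap removes nothing, and the bound on the number of columns follows.

With $\Pi=I-UU^\top$, we have
$$\Pi ZZ^\top\Pi\preceq\Pi(ZZ^\top+N)\Pi+\theta I\preceq3\theta I.$$
The matrices $\Pi ZZ^\top\Pi$ and $Z^\top\Pi Z$ have the same nonzero eigenvalues. Hence
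$$Z^\top Z-(U^\top Z)^\top(U^\top Z)\preceq3\theta I.\tag{4}$$

**Accumulation of errors.** Let $A$, $\hat A$ and $G_j$ be the $p\times p$ Gram matrices of the vectors $u_i$, $Q^\top u_i$ and $w_j(u_i)$. They are positive semidefinite, with diagonal entries at most one. Write $\circ$ for the entrywise product, and $A^{\circ0}$ for the all-ones matrix. By (4),
$$A-\hat A\preceq3\theta I,\qquad A^{\circ0}-G_0\preceq3\theta I,\qquad G_{j-1}\circ\hat A-G_j\preceq3\theta I.$$

Suppose $X\preceq\beta I$ with $\beta\ge0$, and $Y\succeq0$ has diagonal entries at most one. The Schur product theorem gives $(\beta I-X)\circ Y\succeq0$, and therefore $X\circ Y\preceq\beta I$. Apply this to the first two terms of
$$A^{\circ j}-G_j=(A^{\circ(j-1)}-G_{j-1})\circ A+(A-\hat A)\circ G_{j-1}+(G_{j-1}\circ\hat A-G_j).$$
By induction, $A^{\circ j}-G_j\preceq(6j+3)\theta I$. The squared norm in the theorem equals $a^\top(A^{\circ j}-G_j)a$. ∎

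## Appendix B. Proof of Theorem 4

Each repetition has at most $n$ nonempty buckets, so $|\mathcal C|\le nL$.

**Hashing.** If $\|x-y\|>r$, the two points agree in a given hash coordinate with probability at most $\Pr[|N(0,4)|\le1]\le1/2$. Call the hashes *good* for a dataset if every bucket in every repetition has diameter at most $r$. They fail to be good with probability at most $Ln^22^{-L}$.

If $\|x-y\|\le\sqrt{2L}$, the random shift separates the points in a given coordinate with probability at most $2\|x-y\|/r\le1/(4L)$. They therefore land in different buckets with probability at most $1/4$.

**Privacy.** Let $X'$ be $X$ with one additional record $x$, and fix hashes that are good for $X'$. In each repetition, only the bucket of $x$ differs. Write $S$ and $S'$ for its two versions.

- If $|S'|\le t/2$, use the same Laplace variable in both executions. With probability at least $1-e^{-L}$, neither releases a center from this bucket.
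- If $|S'|>t/2$, then $S$ is nonempty, and the two means differ by $\|x-\mathrm{mean}(S)\|/|S'|\le2r/t$. The noise has standard deviation $r/(3\sqrt{dL})=(2r/t)\cdot3\sqrt L/\varepsilon_0$. By the Laplace mechanism and Lemma 2, the noisy count and noisy mean together are $(2\varepsilon_0,e^{-L})$-indistinguishable.

Compose over the $L$ repetitions and add the probability of bad hashes. This gives parameters $\varepsilon/2$ and $Le^{-L}+Ln^22^{-L}\le\delta/2$. Step 2 is post-processing.

**Part 1.** Let $h=s^{-1}\operatorname{Re}\zeta$, which is Gaussian with covariance $I/(2s^2)$. Moving from $x$ to $x+h$ changes $P_{\ell,c'}-P_{\ell,c}$ by $2\langle h,c-c'\rangle$. This change has variance at most $2\|c-c'\|^2$, so it cancels the padding with probability at most $e^{-L}$. A union bound over $c'$ gives $nLe^{-L}\le n^{-2}$.

**Part 2.** Call a record *dense* if at least $4t$ records lie within distance $\sqrt{2L}$ of it. Any other record has kernel sum at most $4t+ne^{-L}\le4t+1$. It remains to show that every dense record is assigned.

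*A nearby center exists.* Fix a dense record $x$. By Markov's inequality, in each repetition at least half of its neighbors share its bucket with probability at least $1/2$. Except with probability $2^{-L}$, some repetition thus puts $x$ in a bucket of size at least $2t$.

Except with probability $2nLe^{-L}$, all Laplace variables have magnitude at most $t$ and all Gaussian noise vectors have norm at most $r$. On these events, and for good hashes, $x$ is within $2r$ of a center.

*The record is padded.* Condition on such a set $\mathcal C$. Fix $\ell$ and drop it from the notation. For every real $z$, an exponential variable with mean $\Lambda$ satisfies
$$\Pr[\omega>z+\Lambda/4]\ge e^{-1/4}\Pr[\omega>z].$$
Apply this to $\omega_c$ conditionally on the other shifts, and sum over $c$. With probability at least $e^{-1/4}>3/4$, the smallest score at $x$ is at least $\Lambda/4$ below all the others. With probability at least $1-nLe^{-L}\ge3/4$, all shifts are at most $\Lambda L=12r^2$.

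Suppose both events hold, and let $c$ have the smallest score. Then $P_c(x)\le4r^2$, so $\|x-c\|\le4r$. For $c'\ne c$, let $\Gamma=P_{c'}(x)-P_c(x)\ge384L^2$. We have $\|x-c'\|^2\le16r^2+\Gamma$, and so
$$2\sqrt L\,\|c-c'\|\le2\sqrt L\,(8r+\sqrt\Gamma)=128\sqrt2\,L^2+2\sqrt{L\Gamma}\le\Gamma.$$
Thus $x$ is padded with probability at least $1/2$, independently for each $\ell$. It remains unassigned with probability at most $2^{-L}$. Summed over all records, the failure probabilities above are at most $\delta/2$. ∎

## Appendix C. Proof of Theorem 5

**Privacy, dimension and evaluation.** Given the output of Algorithm 2, deleting a record changes the input of at most one run of Algorithm 1. Theorems 3 and 4 therefore give $(\varepsilon,\delta)$-DP.

There are at most $nL^2$ runs, and $K=O(L^3)$. With probability at least $1-\delta$, Theorem 4(2) holds and the conclusion of Theorem 3 holds for every run. We work on this event. Summing the column bounds gives $m\le(K+1)n/\theta=\tilde O(n/\Delta)$.

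The function $Db$ can be evaluated at any $\zeta$ through the recursion for $w_{g,j}$. The sampling claim then follows from (2) and the bound $\|D\|^2\le L$ proved below.

**Local expansions.** For a sequence of real tensors $T=(T_j)_{j\ge0}$, define
$$(B_cT)(\zeta)=\chi_c(\zeta)\sum_j\frac{\langle T_j,(\zeta-c)^{\otimes j}\rangle}{\sqrt{j!}}.$$
Under $|\chi_c|^2d\gamma$, the vector $\zeta-c$ has law $\gamma$. Holomorphic monomials are orthogonal under $\gamma$, and $\int|\langle T_j,\zeta^{\otimes j}\rangle|^2d\gamma=j!\,\|\operatorname{Sym}T_j\|^2$. Hence
$$\|B_cT\|_{\mathcal F}^2=\sum_j\|\operatorname{Sym}T_j\|^2\le\sum_j\|T_j\|^2.\tag{5}$$
For a unit vector $u$, summing the exponential series gives
$$B_c\big((\pi_j(\rho)u^{\otimes j})_{j\ge0}\big)=\chi_c(\zeta)\,e^{\rho\langle u,\zeta-c\rangle-\rho^2/2}=\chi_{c+\rho u}.\tag{6}$$

For use in Appendix F, we prove the approximation bound at every scale $s\in[1,2]$. Define $\psi_s$ like $\psi$, with $\pi_j(s\rho)$ in place of $\pi_j(\rho)$. Let $M_g$ denote multiplication by $\mathbf 1\{\operatorname{Re}\zeta\in s\Omega_g\}$, and set
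$$D_sb=\sum_{g=(\ell,c)}M_gB_{sc}\big((V_{g,j}b_{g,j})_{j\le K}\big).$$
Then $\psi_1=\psi$, $D_1=D$ and $\|\psi_s(x)\|\le1$.

**Gluing.** For fixed $\ell$, the functions $M_gf_g$ have disjoint supports. Cauchy–Schwarz over $\ell$ gives, for any $f_g\in\mathcal F$,
$$\Big\|\sum_gM_gf_g\Big\|^2\le L\sum_g\|f_g\|^2.\tag{7}$$
Together with (5), this shows that $\|D_s\|^2\le L$, and hence $\|E\|^2\le L$.

**Unassigned records.** For these records, $\psi_s(x_i)=0$. The Gram matrix of their vectors $\chi_{sx_i}$ has nonnegative entries $k(sx_i,sx_{i'})\le k(x_i,x_{i'})$. By Theorem 4(2), its row sums, and hence its operator norm, are at most $4t+1$.

**Assigned records.** Let $x_i=c+\rho_iu_i$ be assigned to $g$. By (6),
$$\chi_{sx_i}-D_s\psi_s(x_i)=(I-M_g)\chi_{sx_i}+M_gB_{sc}T^{(i)}+M_gB_{sc}Y^{(i)}.$$
Here $T^{(i)}$ has components $\pi_j(s\rho_i)u_i^{\otimes j}$ for $j>K$, and $Y^{(i)}$ has components $\pi_j(s\rho_i)(I-V_{g,j}V_{g,j}^\top)u_i^{\otimes j}$ for $j\le K$. All other components are zero.

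The first term has squared norm $\Pr[sx_i+\operatorname{Re}\zeta\notin s\Omega_g]$, which is at most $n^{-2}$ by Theorem 4(1).

For the second term, the numbers $\pi_j(s\rho_i)^2$ form a Poisson distribution with mean $s^2\rho_i^2\le64r^2$. By (5) and a Chernoff bound, its squared norm is at most
$$\exp\big(64(e-1)r^2-K\big)\le e^{-L}\le n^{-2}.$$
After weighting by $a_i$ and summing, the first two terms contribute at most $2\|a\|_1/n\le2\|a\|$ in norm.

For the third term, apply (7), then (5), and then Theorem 3 with weights $a_i\pi_j(s\rho_i)$:
$$\Big\|\sum_gM_gB_{sc}\sum_{i\in g}a_iY^{(i)}\Big\|^2\le L(6K+3)\theta\sum_g\sum_{i\in g}\sum_{j\le K}a_i^2\pi_j(s\rho_i)^2\le L(6K+3)\theta\|a\|^2.$$

**Conclusion.** For all $a$ and all $s\in[1,2]$,
$$\Big\|\sum_ia_i\big(\chi_{sx_i}-D_s\psi_s(x_i)\big)\Big\|_{\mathcal F}\le\Big(\sqrt{4t+1}+2+\sqrt{L(6K+3)\theta}\Big)\|a\|=\tilde O(\sqrt\Delta)\,\|a\|.\tag{8}$$
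Take $s=1$ and apply the contraction $W^*$ to obtain (3). ∎

## Appendix D. Proof of Corollary 6

Run Algorithm 3 with half of the privacy budget, and spend the other half on one application of Lemma 2. We use that a standard Gaussian vector in $\mathbb R^q$ has norm at most $3\sqrt{qL}$, except with probability $e^{-L}$.

**Mean embedding.** The vector $b=\sum_i\psi(x_i)$ has sensitivity one. Release a noisy version $\tilde b$ and output $\hat\mu=E\tilde b/n$. By (3) with $a_i=1/n$,
$$\|\mu-Eb/n\|_{\mathcal H}^2=\tilde O(\Delta/n).$$
The noise contributes $\tilde O(m/(\varepsilon n)^2)=\tilde O(1/(\varepsilon^2n\Delta))$ to the squared error. This is $\tilde O(\Delta/n)$ because $\varepsilon\Delta\ge1$.

**Covariance operator.** Let $\Phi$ and $\Psi$ have columns $k_{x_i}$ and $\psi(x_i)$. The matrix $\Psi\Psi^\top$ has Frobenius sensitivity one. Add symmetric Gaussian noise $N$ and output $\hat\Sigma=E(\Psi\Psi^\top+N)E^*/n$. We have
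$$\Phi\Phi^*-E\Psi\Psi^\top E^*=(\Phi-E\Psi)\Phi^*+E\Psi(\Phi-E\Psi)^*.$$
By (3), $\|\Phi-E\Psi\|=\tilde O(\sqrt\Delta)$. Also $\|\Phi\|_{\mathrm{HS}}\le\sqrt n$ and $\|E\Psi\|_{\mathrm{HS}}\le\sqrt{Ln}$. The right-hand side therefore has Hilbert–Schmidt norm $\tilde O(\sqrt{n\Delta})$.

The noise has norm $\|ENE^*\|_{\mathrm{HS}}=\tilde O(m/\varepsilon)=\tilde O(n/(\varepsilon\Delta))$. By the last inequality in (1), this is also $\tilde O(\sqrt{n\Delta})$. Divide both bounds by $n$.

**Kernel machines.** The first-order condition gives $f^\star=\sum_ia_ik_{x_i}$, where
$$a_i=-\frac{\varphi'(f^\star(x_i),y_i)}{n\eta},\qquad\|a\|^2\le\frac1{n\eta^2}.$$
For $b=\sum_ia_i\psi(x_i)$, (3) gives $\|f^\star-Eb\|_{\mathcal H}^2=\tilde O(\Delta/(n\eta^2))$.

Deleting a record changes the gradient of the objective by at most $1/n$. By strong convexity, $f^\star$ moves by at most $1/(n\eta)$, and each remaining $a_i$ moves by at most $1/(n\eta)^2$. With $\psi$ fixed, $b$ therefore has sensitivity at most $2/(n\eta^2)$.

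Gradient descent in the span of the records approximates $f^\star$ to within $1/n$ in polynomial time. Using this approximation in the formula for $a_i$ changes $b$ by at most $1/(n\eta)$. This does not affect the error bound, and it leaves the sensitivity at most $4/(n\eta^2)$.

Release a noisy version $\tilde b$ and output $\hat f=E\tilde b$. The squared error due to noise is
$$\tilde O\Big(\frac{m}{\varepsilon^2n^2\eta^4}\Big)=\tilde O\Big(\frac{\Delta}{n\eta^2}\cdot\frac1{(\varepsilon\Delta\eta)^2}\Big),$$
and $\varepsilon\Delta\eta\ge1$. ∎

## Appendix E. Proof of Theorem 7

We place independent fingerprinting instances [6, 11] at distant sites. Let
$$\tau=\min\Big\{n,\Big\lfloor\frac{\sqrt d}{20\varepsilon}\Big\rfloor\Big\}\ge1,\qquad J=\Big\lfloor\frac n\tau\Big\rfloor\ge\frac n{2\tau}.$$
Since $\tau\ge\min\{n,\sqrt d/(40\varepsilon)\}$, it suffices to derive a contradiction from $\alpha^2\le\tau/(1000n)$.

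**The dataset.** For $j\in[J]$, let $c_j=jMe_1$, where $M$ will be large. Independently for each $j$, draw $p_j$ uniformly from $[-1,1]^d$. Given $p_j$, draw independent vectors $\xi_{j,1},\dots,\xi_{j,\tau}\in\{\pm1\}^d$ with independent coordinates and mean $p_j$, and let $\bar\xi_j$ be their average. The records are the points $c_j+\xi_{j,i}/\sqrt d$, together with $n-J\tau$ copies of the origin.

**Recovering the local means.** The functions $h_{j,a}(y)=(y-c_j)_a\,k(c_j,y)$ are the partial derivatives of $c\mapsto k_c$ at $c_j$, and they belong to $\mathcal H$. They are orthonormal for fixed $j$. Inner products between different sites tend to zero as $M\to\infty$.

Put $\kappa=n\sqrt{ed}/\tau$. For sufficiently large $M$, every $f\in\mathcal H$ and every dataset of the above form satisfy
$$\sum_{j,a}\langle f,h_{j,a}\rangle^2\le2\|f\|_{\mathcal H}^2,\qquad\big|\kappa\langle\mu,h_{j,a}\rangle-\bar\xi_{j,a}\big|\le0.01.$$
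Let $F_{j,a}$ be $\kappa\langle\hat\mu,h_{j,a}\rangle$ clipped to $[-1,1]$. When the mechanism succeeds,
$$\sum_j\|F_j-\bar\xi_j\|^2\le4\kappa^2\alpha^2+0.0002\,Jd\le0.023\,Jd.$$
When it fails, the sum is at most $4Jd$. Its expectation is thus at most $0.063\,Jd$, so some site satisfies $\mathbb E\|F_j-\bar\xi_j\|^2\le d/12$. Fix this site and drop the index $j$.

**Accuracy forces correlation.** Let $Z_i=\langle F,\xi_i-p\rangle$ and $g_a(p)=\mathbb E[F_a\mid p]$. Differentiating the likelihood gives
$$(1-p_a^2)\,\partial_ag_a(p)=\mathbb E\Big[F_a\sum_i(\xi_{i,a}-p_a)\,\Big|\,p\Big].$$
Integrate by parts in $p_a$ and sum over $a$. Since $\mathbb E\langle p,\bar\xi\rangle=\mathbb E\|p\|^2=d/3$, Cauchy–Schwarz gives
$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle p,F\rangle\ge\frac{2d}3-2\sqrt{\frac d3}\sqrt{\frac d{12}}=\frac d3.$$

**Privacy limits correlation.** Define $Z_i'$ like $Z_i$, but from a run with record $i$ deleted. Given $p$, the output of that run is independent of $\xi_i$. Hence $\mathbb EZ_i'=0$ and $\mathbb E(Z_i')^2\le d$, so the positive and negative parts of $Z_i'$ have equal expectations, each at most $\sqrt d/2$.

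Both variables are bounded by $2d$ in absolute value. Integrating the privacy inequality over their tails gives
$$\mathbb E(Z_i)_+\le e^\varepsilon\,\mathbb E(Z_i')_++2d\delta,\qquad\mathbb E(Z_i)_-\ge e^{-\varepsilon}\,\mathbb E(Z_i')_--2d\delta.$$
Therefore $\mathbb EZ_i\le\sinh(\varepsilon)\sqrt d+4d\delta\le6\varepsilon\sqrt d$. Summing over $i$ yields $d/3\le6\tau\varepsilon\sqrt d\le0.3\,d$, a contradiction. ∎

## Appendix F. Proof of Theorem 8

**Reduction to one range of scales.** The map $x\mapsto(\chi_{sx})_s$ is a feature map for $k_\nu$ into $L^2(\nu;\mathcal F)$. As in Section 2, the adjoint of the induced isometry is a contraction onto the space of $k_\nu$. It therefore suffices to release functions $f_s\in\mathcal F$ with
$$\int\Big\|f_s-\frac1n\sum_i\chi_{sx_i}\Big\|_{\mathcal F}^2d\nu(s)=\tilde O(\Delta/n).\tag{9}$$
The resulting estimate is evaluated at $y$ by sampling $s\sim\nu$ and applying (2) to $f_s$ at $sy$.

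Cover $[1/R,R]$ by $O(\log R)$ dyadic ranges, and set $f_s=0$ outside them. The discarded scales contribute at most $1/n$ to (9). Divide the privacy budget and the failure probability equally among the ranges. After rescaling the records, we only need to treat $s\in[1,2)$.

**The release.** Run Algorithm 3. Split $[1,2)$ into $N=\lceil\sqrt{n/\Delta}\rceil$ equal intervals, with left endpoints $s_q$ and masses $\nu_q$. Ignore intervals of zero mass.

Let $b_q=\sum_i\psi_{s_q}(x_i)$. The concatenated vector $(\sqrt{\nu_q}\,b_q)_q$ has sensitivity at most one. Release it by Lemma 2, and divide block $q$ by $\sqrt{\nu_q}$ to obtain $\tilde b_q$. For $s$ in interval $q$, set $f_s=D_s\tilde b_q/n$.

**The error.** There are three contributions to (9).

1. By (8), replacing each $\chi_{sx_i}$ by $D_s\psi_s(x_i)$ costs $\tilde O(\Delta/n)$.
2. The identity $\sum_j\pi_j(\rho)\pi_j(\rho')=e^{-(\rho-\rho')^2/2}$ gives $\|\psi_s(x)-\psi_{s_q}(x)\|\le4r/N$. Discretization therefore costs at most $16Lr^2/N^2=\tilde O(\Delta/n)$.
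3. With high probability, the noise costs $\tilde O(Nm/(\varepsilon n)^2)$. By (1), $N\le2\varepsilon\Delta$, so this is $\tilde O(1/(\varepsilon n))$, which is $\tilde O(\Delta/n)$.

The triangle inequality in $L^2(\nu;\mathcal F)$ now gives (9). ∎
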